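# A Short Proof of the Capacity Formula for Block-Memoryless Channels with Causal Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the Farmanbar–Khandani formula for the capacity of a finite-alphabet block-memoryless channel with noisy causal channel side information (CSI) at the transmitter and possibly different CSI at the receiver. The converse consists of one explicit sum and one application of Jensen's inequality. It does not use Fano's inequality, chain rules, or data processing. Achievability is proved with the same likelihood ratio, so that no coding theorem is assumed.

## I. INTRODUCTION

This note revisits the capacity of a block-memoryless (BM) channel with noisy causal channel side information (CSI), which was determined by Farmanbar and Khandani [1]. The theorem and the model are theirs. Our purpose is to simplify the proof.

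A BM channel acts independently on successive blocks of $n_0$ symbols and may have arbitrary memory inside a block. The transmitter's observation of the state (CSIT) arrives one symbol at a time and need not agree with the receiver's observation (CSIR). Section II gives the precise model.

For $n_0=1$ and perfect CSIT, Shannon [2] found the capacity by coding over *strategies*, that is, maps from the CSIT to the channel input. Salehi [3] treated noisy CSI, and Caire and Shamai [4] reduced that case to Shannon's. For general $n_0$, Goldsmith and Médard [5] solved the case in which the CSIT is a function of the CSIR, and [1] removed this restriction. Kramer [6, Thm. 2] later derived a formula of the same form for channels with in-block memory and noisy feedback from a cut-set bound, and interpreted causal CSI as feedback.

The difficulty lies in the converse. The CSIT of earlier blocks can reveal earlier noise, so a general code is not an ordinary code over strategies. The proof in [1] combines Fano's inequality, the chain rule, and data processing along a Markov chain. It arrives at an auxiliary variable with a growing alphabet, which must then be replaced by a strategy. The shortest variant known to us applies the textbook feedback converse [7, Sec. 7.12] directly to strategies. This avoids the auxiliary variable, but it still needs Fano's inequality, the chain rule, and separate bounds on the output entropy and on its conditional version.

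We replace these steps with a single estimate. The key step is to factor the law of each block so that the receiver's observation is drawn first and the CSIT second. After division by a likelihood ratio, the CSIT sums to one and the encoder drops out of the calculation. Jensen's inequality then gives the same finite-length bound as in [1].

The underlying ideas are known. Comparison with a channel whose output ignores its input is the meta-converse method of Polyanskiy, Poor, and Verdú [8]. The closest argument to ours is that of Polyanskiy and Verdú [9], who use this comparison and data processing for Rényi divergence to prove the strong converse with feedback. Our use of Jensen's inequality is the easy half of the Donsker–Varadhan variational formula; for the related Fano-type bounds, see [10, Sec. 4.2]. The threshold decoder is Shannon's [11]. What we contribute is an arrangement of these ideas in which no calculus of entropies or divergences is needed.

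Upper case letters denote random variables, lower case letters their values, and $u^i=(u_1,\ldots,u_i)$. A bold letter denotes a block of $n_0$ symbols. Thus $\mathbf u_j$ is the $j$-th CSIT block and $\mathbf u^j=(\mathbf u_1,\ldots,\mathbf u_j)$. We write $z=(\mathbf y,\mathbf v)$ for everything that the receiver observes in one block. Logarithms are to base 2.

## II. CHANNEL MODEL

The input, output, state, and CSIT alphabets $\mathcal X,\mathcal Y,\mathcal S,\mathcal U$ are finite. The CSIR alphabet $\mathcal V$ may be finite or countable. The state, CSIT, and CSIR blocks $(\mathbf S_j,\mathbf U_j,\mathbf V_j)$ are i.i.d. with law $p(\mathbf s,\mathbf u,\mathbf v)$ and are independent of the message. In each block, the output is generated independently according to $p(\mathbf y|\mathbf x,\mathbf s)$.

As in [1], a code occupies $J$ blocks and has length $n=Jn_0$. The message $W$ is uniform on $\{1,\ldots,M\}$, and the rate is $R=\frac1n\log M$. The encoder sends $x_i=f_i(w,u^i)$ for $i=1,\ldots,n$, and the decoder outputs $g(z^J)\in\{1,\ldots,M\}$. The resulting joint law is

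$$
p(w,\mathbf u^J,z^J)=\frac1M\prod_{j=1}^J\ \sum_{\mathbf s}p(\mathbf s,\mathbf u_j,\mathbf v_j)\,p(\mathbf y_j|\mathbf x_j,\mathbf s), \tag{1}
$$

where $\mathbf x_j$ is the $j$-th block sent by the encoder. The error probability is $P_e=\Pr\{g(Z^J)\ne W\}$. A rate is achievable if there are codes of at least that rate with $n\to\infty$ and $P_e\to0$. The capacity is the supremum of the achievable rates.

## III. CAPACITY OF BLOCK-MEMORYLESS CHANNELS WITH CAUSAL CSI

When $\mathbf U$ is a function of $\mathbf V$, the capacity found in [5] is

$$
\max_{p(\mathbf x|\mathbf u)}\frac1{n_0}I(\mathbf X;\mathbf Y|\mathbf V),
\qquad\text{subject to}\quad
p(\mathbf x|\mathbf u)=\prod_{i=1}^{n_0}p(x_i|x^{i-1},u^i). \tag{2}
$$

We do not use (2), and we recover it after the proof.

In the general formula, a strategy takes the place of the input. A *strategy* is a map $t:\mathcal U^{n_0}\to\mathcal X^{n_0}$ whose $i$-th coordinate depends only on $u^i$; it is written $t^{n_0}$ in [1]. There are finitely many strategies. When $t$ is used in a block, the law of $(\mathbf U,Z)$ is

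$$
\sum_{\mathbf s}p(\mathbf s,\mathbf u,\mathbf v)\,p(\mathbf y|t(\mathbf u),\mathbf s)=K(z|t)\,r(\mathbf u|t,z). \tag{3}
$$

Here $K(\cdot|t)$ is defined as the marginal law of $Z$, and $r(\cdot|t,z)$ as the conditional law of $\mathbf U$. If $K(z|t)=0$, we let $r(\cdot|t,z)$ be any probability distribution. The channel $K$ is the *equivalent channel* of [1, Eq. (8)].

*Theorem 1 (Farmanbar and Khandani [1]):* The capacity of the channel of Section II is

$$
C=\max_{p(t)}\frac1{n_0}I(T;\mathbf Y|\mathbf V), \tag{4}
$$

where $Z=(\mathbf Y,\mathbf V)$ is the output of $K$ with input $T$.

*Proof:* Throughout the proof, $C$ denotes the right-hand side of (4). Summing (3) over $\mathbf y$ and $\mathbf u$ gives $p(\mathbf v)$ for every $t$. Hence, for any input $T$ to $K$, with output law $q$,[^1]

$$
\mathrm E\log\frac{K(Z|T)}{q(Z)}
=\mathrm E\log\frac{p(\mathbf Y|T,\mathbf V)}{p(\mathbf Y|\mathbf V)}
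=I(T;\mathbf Y|\mathbf V). \tag{5}
$$

*Achievability*: Fix $p(t)$, with output law $q$, and let $0<R<\frac1{n_0}I(T;\mathbf Y|\mathbf V)$. Put $M=\lceil2^{nR}\rceil$, and draw strategies $T_j(w)$, for $j\le J$ and $w\le M$, independently from $p(t)$. To send $w$, use $T_j(w)$ in block $j$. The decoder computes

$$
L_w=\prod_{j=1}^J\frac{K(Z_j|T_j(w))}{q(Z_j)}
$$

and outputs the first $w$ with $L_w\ge nM$, or $1$ if there is none.

Suppose that $w$ is sent. The pairs $(T_j(w),Z_j)$ are i.i.d., and $\frac1n\log(nM)\to R$. By (5) and the law of large numbers, $\Pr\{L_w<nM\}\to0$. For $w'\ne w$, the codeword of $w'$ is independent of $Z^J$, so $\mathrm E L_{w'}=1$. By Markov's inequality and the union bound, the probability that some such $L_{w'}$ reaches $nM$ is at most $1/n$. Thus $P_e$, averaged over codebooks, tends to zero, and so it tends to zero for some sequence of codebooks.

*Converse*: Fix any code. Once $w$ and $\mathbf u^{j-1}$ are given, the encoder's map from $\mathbf u_j$ to $\mathbf x_j$ is a strategy, which we call $t_j=t_j(w,\mathbf u^{j-1})$. By (1) and (3),

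$$
p(w,\mathbf u^J,z^J)=\frac1M\prod_{j=1}^J K(z_j|t_j)\,r(\mathbf u_j|t_j,z_j). \tag{6}
$$

Summing out blocks $J,\ldots,j+1$ and then $\mathbf u_j$ shows that $Z_j$ is the output of $K$ with input $T_j=t_j(W,\mathbf U^{j-1})$. Let $q_j$ be the law of $Z_j$, and define

$$
L=\prod_{j=1}^J\frac{K(Z_j|T_j)}{q_j(Z_j)},
\qquad
B=b(W,Z^J)=\begin{cases}M,& g(Z^J)=W,\\ 1,& \text{otherwise.}\end{cases}
$$

Then $\mathrm E\log B=(1-P_e)\,nR$, while $\mathrm E\log L\le nC$ by (4) and (5).

On outcomes of positive probability, $0<L<\infty$, and division by $L$ cancels every factor $K$ in (6). Extending the sum to all outcomes adds only nonnegative terms, so

$$
\mathrm E\,\frac BL\ \le\
\sum_{z^J}\Big(\prod_{j=1}^Jq_j(z_j)\Big)
\sum_{w}\frac{b(w,z^J)}{M}
\sum_{\mathbf u^J}\prod_{j=1}^J r(\mathbf u_j|t_j,z_j)
\ =\ \frac{2M-1}{M}. \tag{7}
$$

To see the equality, evaluate the sums from the inside out. Since $t_j$ depends only on $w$ and $\mathbf u^{j-1}$, summing over $\mathbf u_J,\mathbf u_{J-1},\ldots,\mathbf u_1$ in this order gives $1$. The sum over $w$ then has one term equal to $1$ and $M-1$ terms equal to $1/M$. Finally, each $q_j$ sums to $1$.

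By Jensen's inequality and (7),

$$
(1-P_e)\,nR-nC\ \le\ \mathrm E\log\frac BL\ \le\ \log\mathrm E\,\frac BL\ \le\ 1. \tag{8}
$$

Thus every code satisfies $(1-P_e)R\le C+1/n$, and no rate above $C$ is achievable. ∎

We close by recovering (2), as is also done in [1]. Let $\mathbf U=k(\mathbf V)$. Then $\mathbf X=T(k(\mathbf V))$, and (3) gives

$$
p(\mathbf y|t,\mathbf v)=\sum_{\mathbf s}p(\mathbf s|\mathbf v)\,p(\mathbf y|\mathbf x,\mathbf s),\qquad \mathbf x=t(k(\mathbf v)).
$$

The right-hand side depends on $t$ only through $\mathbf x$, so it equals $p(\mathbf y|\mathbf x,\mathbf v)$. By (5), $I(T;\mathbf Y|\mathbf V)=I(\mathbf X;\mathbf Y|\mathbf V)$ for every $p(t)$.

It remains to check that the induced laws $p(\mathbf x|\mathbf u)=\Pr\{T(\mathbf u)=\mathbf x\}$ are exactly those allowed in (2). The law of the first $i$ coordinates of $T(\mathbf u)$ depends only on $u^i$, which gives the required factorization. Conversely, given such a factorization, construct $T$ for $i=1,\ldots,n_0$ in turn. For each $u^i$, draw the $i$-th coordinate from $p(\cdot|x^{i-1},u^i)$, where $x^{i-1}$ consists of the values already drawn at the prefixes of $u^i$. Then $T(\mathbf u)$ has law $p(\cdot|\mathbf u)$ for every $\mathbf u$. Hence (4) equals (2).

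## IV. CONCLUSION

We proved the capacity formula of [1] for finite-alphabet BM channels with noisy causal CSI from one likelihood ratio. Markov's inequality and the law of large numbers give achievability. The sum (7) and Jensen's inequality give the converse. In that sum, any dependence of the encoder on the CSIT of earlier blocks disappears because conditional probabilities add up to one.

[^1]: The logarithm in (5) is integrable even for countable $\mathcal V$, because $-\log p(\mathbf Y|T,\mathbf V)$ and $-\log p(\mathbf Y|\mathbf V)$ are nonnegative with means at most $n_0\log|\mathcal Y|$. Also, each $I(T;\mathbf Y|\mathbf V=\mathbf v)$ is continuous in $p(t)$ and bounded by the same constant, so the maximum in (4) is attained.
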